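# Every NP Search Problem Is Equivalent to an M-Best Task over Unweighted Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much harder it is to find the $m$ best solutions of a graphical model than to find one, when the local functions come from a fixed finite language of cost tables. Our tables may contain hard constraints, scopes consist of distinct variables, and models are unweighted: a table cannot be rescaled or applied twice to the same scope.

We show that every NP search problem is polynomial-time equivalent to finding the two best solutions over some pairwise language. These languages belong to a class in which finding one best solution is always either polynomial or NP-hard. With unary and pairwise tables, we obtain the same equivalence when $m$ is given in unary as part of the input. Hence, if P ≠ NP, neither task has a complexity dichotomy, and tractability is an undecidable property of the language.

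Finally, we give six relations over six values whose $m$-best task takes time $m^{O(\log m)}$ times a polynomial. Under the Exponential Time Hypothesis the order of this exponent is optimal. This last result allows arbitrary weights, but still requires distinct variables in each scope.

## 1. Introduction

An optimal solution of a graphical model is often only one of several candidates that a user wants to inspect. The $m$-best task asks for the $m$ cheapest assignments. Flerova, Marinescu, and Dechter (2016) extended best-first search, branch and bound, and their AND/OR versions to this task, and bounded the resulting overhead. Behind such bounds lies a general question: what determines the difficulty of the $m$-best task when a single optimum is easy to find?

Two earlier lines of work suggest that there should be a clean answer.

- Lawler (1972) reduced the $m$-best task to $O(nm)$ optimization problems in which some of the $n$ variables are fixed. The task is therefore polynomial whenever optimization stays polynomial under conditioning.
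- For a single solution, the tractable cost tables are completely understood. Every fixed finite language gives a problem that is either polynomial or NP-hard, and an algebraic criterion separates the two cases (Kolmogorov, Krokhin, & Rolínek, 2017; Bulatov, 2017; Zhuk, 2020).

One would like a similar classification for $m$ solutions. We show that, for unweighted models and unless P = NP, none exists. Throughout, hard constraints are allowed and each scope consists of distinct variables. Our results are as follows.

1. **Fixed $m$.** For every NP search problem and every $m\ge2$ there is a pairwise language for which, on unweighted models, the first $m-1$ solutions are easy and the $m$-best task is equivalent to the given problem. For example, factoring is equivalent to the second-best task of one fixed language.
2. **Variable $m$.** Every NP search problem is also equivalent to the $m$-best task of a fixed language, on unweighted models, when $m$ is a unary part of the input.
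3. **Constraint networks.** For an explicit language of six relations, the $m$-best task takes time $m^{O(\log m)}$ times a polynomial. Under the Exponential Time Hypothesis it is neither polynomial nor NP-hard. Weights play no role here.

The proofs share one idea. Cheap solutions can test the input. We design tables so that any defect in a model creates enough easily found solutions to fill the list. A difficult solution is then needed only when the model has a structure that we chose in advance.

Section 2 provides background, and Section 3 encodes NP search problems as tilings. Sections 4, 5 and 6 prove the three results. Section 7 discusses related work and Section 8 concludes.

## 2. Background

### 2.1 Graphical Models over a Language

**DEFINITION 1 (language, model).** *A* language $\Gamma$ *is a finite list of tables $f:D^r\to\mathbb N\cup\{\infty\}$ over a finite domain $D$. An (unweighted)* model $\mathcal M=\langle\mathbf X,\mathbf F\rangle$ *over $\Gamma$ has a set $\mathbf X$ of $n$ variables and a set $\mathbf F$ of local functions. A local function is a table of $\Gamma$ applied to a tuple of distinct variables, its* scope. *The cost of an assignment is the sum of the local functions. A* solution *is an assignment of finite cost.*

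As in the definition of Flerova et al. (2016), no variable is repeated within a scope and no function is repeated in $\mathbf F$.

A table with values in $\{0,\infty\}$ is a *relation*. A pairwise language is *irreflexive* if $f(a,a)=\infty$ for all tables $f$ and values $a$. A pairwise model is *simple* if each pair of variables carries at most one function. We view a pairwise function as an *arc* from its first variable, the tail, to its second, the head.

**DEFINITION 2 ($m$-best task).** *The task is to list $m$ distinct solutions, or all of them if there are fewer, in non-decreasing order of cost, so that no omitted solution is cheaper than a listed one. We write $\mathrm{Best}_m(\Gamma)$ when $m$ is fixed, and $\mathrm{Rank}(\Gamma)$ when $m$ is given in unary in the input.*

**PROPOSITION 1.** *The $m$-best task for a model reduces, in time polynomial in $|\mathcal M|$ and $m$, to the $m$-best tasks for the connected components of its primal graph.*

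*Proof.* Combine the lists of the components two at a time, forming at most $m^2$ pairs and keeping the $m$ best. If a pair has an unlisted part, we can replace that part by each of the $m$ listed ones without increasing the cost. Such pairs are therefore never needed. □

A component with one variable is solved by inspection. Our algorithms will therefore assume a connected model with $n\ge2$.

### 2.2 Search Problems

A *verifier* $V$ is a polynomial-time predicate $V(z,y)$ on binary strings, where $|y|$ is a fixed polynomial in $|z|$. It is presented together with its time bound. The *NP search problem* $\mathrm{Search}(V)$ asks, given $z$, for a witness $y$ with $V(z,y)$, or for the answer that none exists.

Equivalence and NP-hardness refer to polynomial-time Turing reductions. We use the Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001) through its consequence that 3-SAT with $N$ variables cannot be solved in time $2^{o(N)}$. Logarithms are to base 2.

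### 2.3 The Complexity of a Single Best Solution

Let $\mathrm{VCSP}(\Gamma)$ be the task of finding one optimal solution when variables may repeat within a scope and functions may repeat in a model.

**THEOREM 1 (Kozik & Ochremiak, 2015; Kolmogorov et al., 2017; Bulatov, 2017; Zhuk, 2020).** *For every language $\Gamma$, either $\mathrm{VCSP}(\Gamma)$ is solvable in polynomial time, or computing its optimal cost is NP-hard.*

For the classes of languages used in Sections 4 and 6, the conventions of Definition 1 do not affect this dichotomy.

**PROPOSITION 2.** *If $\Gamma$ is pairwise and irreflexive, or consists of relations, then $\mathrm{Best}_1(\Gamma)$ is either polynomial or NP-hard. In the pairwise irreflexive case this also holds on simple models.*

The proof is given in Appendix A.

## 3. Search Problems as Tilings

Our tests will be able to recognize two commuting permutations. We first show that this much structure suffices to simulate a search problem without making it harder.

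**DEFINITION 3 (torus, tiling).** *A* labelled torus *is a finite set $X$ with commuting permutations $\rho$ (right) and $\upsilon$ (up) and a labelling $\lambda:X\to\Sigma$. A* tile system *is a finite set $\mathcal T$ of tiles, each with a label in $\Sigma$, together with relations $H_R,H_U\subseteq\mathcal T^2$. A* tiling *gives each $x$ a tile $t(x)$ with label $\lambda(x)$, such that $(t(x),t(\rho x))\in H_R$ and $(t(x),t(\upsilon x))\in H_U$.*

**LEMMA 1.** *From a verifier $V$ one can compute a tile system with the following properties.*

1. *With an oracle for $\mathrm{Search}(V)$, one can tile any given labelled torus in polynomial time, or report that it has no tiling.*
2. *From $z$ one can compute in polynomial time an even $N\ge4$ and a labelling of the standard torus $\mathbb Z_N^2$ that has a tiling exactly when $z$ has a witness. A witness can be read from any tiling.*

*Proof.* **The machine.** Take a one-tape nondeterministic machine that starts on the leftmost cell of $\triangleright z\square\square\cdots$, guesses $y$, and accepts exactly when $V(z,y)$ holds. By the standard simulation that marks off a work area and sweeps it a fixed number of times, we may assume that all computations on $z$ move the head identically. They all use $s(z)$ cells and reach their verdict at step $\theta(z)$. Both numbers are polynomially bounded and can be found by running one computation. After accepting, the machine stays in place.

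**The tiles.** Let $\Sigma=\{+,\mid,\triangleright,0,1,\square,\cdot\}$. The labels $+$ and $\mid$ are *vertical*, and $+,\triangleright,0,1,\square$ are *horizontal*. Each of these six labels has a single *wall tile*. We build two layout rules into $H_R$ and $H_U$.

- Being vertical is invariant under $\upsilon$, and being horizontal is invariant under $\rho$.
- We have $\lambda(x)=+$ if and only if $\lambda(\rho x)=\triangleright$. If $\lambda(x)=\square$, then $\lambda(\rho x)\in\{\square,+\}$.

The tiles labelled $\cdot$ are the usual Wang tiles of the machine. Their lower and upper colours give the content of a tape cell before and after a step, including the state if the head is present. Their side colours are neutral, except where the head crosses, in which case they carry its state and direction. Adjacent Wang tiles must agree on their common side.

At the walls we impose three conditions. A side facing a vertical wall is neutral. The lower colour above a wall symbol is that symbol, together with the initial state if the symbol is $\triangleright$. The upper colour beneath a wall contains no state other than the accepting one.

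**Part 1.** Reject if a layout rule fails. Otherwise treat each orbit of the group generated by $\rho$ and $\upsilon$ separately.

An orbit without a $+$ has no $\triangleright$. Tile it with headless tiles that copy upward the symbol of the nearest wall below, or $\square$ if there is no such wall.

Now suppose the orbit contains a $+$. For each $x$ in it, take the least $i,j\ge0$ such that $\rho^{-i}x$ is vertical and $\upsilon^{-j}x$ is horizontal. By commutativity and the first layout rule, these exist and $c(x)=\rho^{-i}\upsilon^{-j}x$ is labelled $+$. The elements with a given corner $c(x)$ form a rectangle with coordinates $(i,j)$.

The interior of this rectangle is surrounded by walls, and the wall below it reads $\triangleright z\square\cdots\square$ for some $z$. Wall tiles are forced, so different interiors are independent. The tilings of a nonempty interior of width $w$ and height $h$ describe exactly the accepting computations on $z$ that last $h$ steps and stay within $w$ cells. Thus a tiling exists exactly when $w\ge s(z)$, $h\ge\theta(z)$, and $z$ has a witness. One oracle call decides this and supplies the computation.

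**Part 2.** Take an even $N\ge4$ just larger than $s(z)$, $\theta(z)$ and $|z|+1$. Use one vertical wall and one horizontal wall, the latter reading $+\triangleright z\square\cdots\square$. □

## 4. Finding a Fixed Number of Best Solutions

**THEOREM 2.** *From a verifier $V$ and an integer $m\ge2$ one can compute an irreflexive pairwise language $\Gamma$ such that, on unweighted models:*

1. *$\mathrm{Best}_j(\Gamma)$ is solvable in polynomial time for every $j<m$;*
2. *$\mathrm{Best}_m(\Gamma)$ is equivalent to $\mathrm{Search}(V)$, and remains so on simple models.*

We define the language in Section 4.1 and prove the theorem in Section 4.2.

### 4.1 The Language: Definition

Let $\mathcal T$ be the tile system of Lemma 1. We use nine *flags*,
$$\Lambda=\{\mathit{out}_R,\ \mathit{in}_R,\ \mathit{out}_U,\ \mathit{in}_U,\ b,\ c_1,\ c_2,\ c_3,\ c_4\}.$$
A value consists of a *type* in $\mathbb Z_2^2$ and a *content*. The contents form $m$ disjoint blocks: one block of tiles and $m-1$ copies of the family of subsets of $\Lambda$.

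There are three kinds of tables. Each requires its tail to have a particular type $\tau$.

- $R_{\tau,a}$, for all $\tau$ and $a\in\Sigma$, requires head type $\tau+(1,0)$.
- $U_\tau$, for all $\tau$, requires head type $\tau+(0,1)$.
- $Y_\tau$, for $\tau\in\{(0,0),(1,0)\}$, requires the *opposite* head type $\tau+(1,1)$.

Every table also requires its two contents to lie in the same block. The remaining requirements and the costs are shown below, for tiles $t,t'$ or flag sets $S,S'$ at the tail and head. A violated requirement costs $\infty$. The bracket $[P]$ is 1 if $P$ holds and 0 otherwise.

| Table | Block | Requirements | Cost |
|---|---|---|---|
| $R_{\tau,a}$ | tiles | $t$ has label $a$; $(t,t')\in H_R$ | $2$ |
| $U_\tau$ | tiles | $(t,t')\in H_U$ | $2$ |
| $Y_\tau$ | tiles | none | $0$ |
| $R_{\tau,a}$ | flags | $\mathit{out}_R\notin S$; $\mathit{in}_R\notin S'$; $c_1\in S\Leftrightarrow c_2\in S'$ | $[b\in S]+[c_3\in S\wedge c_4\in S']$ |
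| $U_\tau$ | flags | $\mathit{out}_U\notin S$; $\mathit{in}_U\notin S'$; $c_1\in S\Leftrightarrow c_3\in S'$; $c_2\in S\Leftrightarrow c_4\in S'$ | $0$ |
| $Y_\tau$ | flags | none | $16$ for each $b$ and each $c_1$ at either end |

### 4.2 Properties of the Language

Consider a connected model. If its arcs demand conflicting types, it has no solution. Otherwise all types are determined, and each solution lies within one block.

Each flag block has an *empty solution*, which uses no flags and costs 0. These $m-1$ solutions prove part 1 of Theorem 2.

Let $n_R$ and $n_U$ be the numbers of $R$-arcs and $U$-arcs. Every tile solution costs exactly
$$B=2(n_R+n_U).$$
Let $C$ be the least cost of a nonempty flag solution. It is finite, because a single flag $b$ violates no requirement.

**PROPOSITION 3.** *A nonempty flag solution of cost $C$ can be found in polynomial time.*

*Proof.* Every requirement on flags either forbids a flag at a variable or makes two placements of flags equivalent. Removing flags never increases a finite cost term. Hence a nonempty solution can be reduced to one equivalence class of placements, remaining feasible and becoming no more expensive. There are at most $9n$ classes, and we try them all. □

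**PROPOSITION 4.** *If $C>B$, then the $R$-arcs and the $U$-arcs are the graphs of two commuting permutations, with exactly one arc of each kind leaving each variable.*

*Proof.* If a variable has no outgoing $R$-arc, placing $\mathit{out}_R$ on it gives a nonempty solution of cost 0, contrary to $C>B$. The same argument applies to $\mathit{in}_R$, $\mathit{out}_U$ and $\mathit{in}_U$. So every variable has incoming and outgoing arcs of both kinds. In particular $n_R,n_U\ge n$, and all four types occur.

Let $d(x)$ be the number of $Y$-arcs incident with $x$. Since $\mathbf F$ is a set, $d(x)$ is at most the number of variables of the opposite type. Choose $x$ opposite to a least frequent type, so that $d(x)\le n/4$. At most $n_R-n+1$ of the $R$-arcs leave $x$. Placing $b$ on $x$ therefore shows that
$$4n+(n_R-n)+1\ \ge\ C\ >\ B=4n+2(n_R-n)+2(n_U-n).$$
This forces $n_R=n_U=n$. The arcs thus define permutations $\rho$ and $\upsilon$, and $B=4n$.

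These permutations shift the types, so every type has exactly $n/4$ variables. Consequently $d(x)\le n/4$ for every $x$. Fix any $x$ and place $c_1,c_2,c_3,c_4$ on $x,\ \rho x,\ \upsilon x,\ \upsilon\rho x$, respectively. All requirements hold, and the cost is
$$16\,d(x)+[\rho\upsilon x=\upsilon\rho x].\tag{1}$$
This must exceed $4n$, so $\rho\upsilon x=\upsilon\rho x$. □

*Proof of Theorem 2, part 2.* We first solve $\mathrm{Best}_m(\Gamma)$ with an oracle for $\mathrm{Search}(V)$. List the $m-1$ empty solutions and apply Proposition 3. If $C\le B$, the flag solution of cost $C$ completes the list.

If $C>B$, the model is a torus by Proposition 4. Label each variable by the index $a$ of its outgoing $R$-arc. Tile solutions are then exactly tilings, so Lemma 1 finds one if any exists. Complete the list with that tile solution, or otherwise with the flag solution of cost $C$.

Conversely, given $z$, take the torus $\mathbb Z_N^2$ of Lemma 1. Give each element the type of its coordinates modulo 2. Add its $R$-arc, indexed by its label, and its $U$-arc. Join every two elements of opposite types by a $Y$-arc. The model is connected and simple, with $B=4n$ and $d(x)=n/4$ for all $x$.

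No flag solution of this model can use the first four flags. One that uses $b$ costs at least $4n+1$. One that uses any $c_i$ must contain the four placements considered in (1), for some $x$, and so also costs at least $4n+1$. Hence the $m$th best solution is a tile solution exactly when $z$ has a witness, and in that case it yields one. □

Together with Proposition 2, this separates one solution from two within a single class of problems. Over irreflexive pairwise languages on simple models, the best solution obeys a dichotomy, while the second best realizes every NP search problem.

## 5. Finding a Variable Number of Best Solutions

In Section 4 a defect creates only a few cheap solutions, and a larger $m$ would exhaust them. We now make a single defect create $2^n$ cheap solutions. The difficulty is that these solutions must still be found efficiently.

**THEOREM 3.** *From a verifier $V$ one can compute a language $\Gamma$ of unary and pairwise tables such that, on unweighted models, $\mathrm{Best}_m(\Gamma)$ is polynomial for every fixed $m$, while $\mathrm{Rank}(\Gamma)$ is equivalent to $\mathrm{Search}(V)$.*

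### 5.1 The Language: Definition

There is a unary table $\mathit{Mark}$, and there are pairwise tables $T$, $Y$, $U$ and $R_a$ for $a\in\Sigma$. A set of variables is *independent* if it contains both ends of no $Y$-arc. It is *saturated* if no $T$-arc has exactly one end in it.

We use the following counts.

- $\chi$ is the number of marked variables minus the number of $T$-arcs.
- $\mu(S)$ is the number of marked variables in $S$.
- $\mathrm{cut}(S)$ is the number of arcs with exactly one end in $S$.
- $e_K(S,S')$ is the number of $K$-arcs from $S$ to $S'$, for $K\in\{R,U\}$.

The domain is again a disjoint union of blocks, and every pairwise table forbids values from different blocks.

**Two free blocks.** A value is one bit, so an assignment describes a set $S$. In the first block, $Y$ requires $S$ to be independent. In the second, $T$ requires $S$ to be saturated. All permitted values cost 0.

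**One tile block.** A value is a tile together with an *idle bit*, which every table ignores. The tables $R_a$ and $U$ impose the tile requirements of Section 4.1. Every function costs 3 on permitted values, so every tile solution costs $B=3|\mathbf F|$.

**Ten test blocks.** A value records membership in one set, or in four sets for the last test, and again has an idle bit. The sets are kept saturated by $T$ or independent by $Y$, as indicated below. A solution costs $B+\varphi$, where $\varphi$ is one of the following.

(a) For saturated $S$:
$$\varphi=\chi-2\,\mathrm{cut}(S).$$

(b) For independent $S$, with one block for each $K\in\{R,U\}$, each sign, and each of the two expressions:
$$\varphi=\chi\pm\big(\mu(S)-e_K(S,\mathbf X)\big),\qquad \varphi=\chi\pm\big(\mu(S)-e_K(\mathbf X,S)\big).$$

(c) For independent $S_1,\dots,S_4$:
$$\varphi=3\chi-e_R(S_1,S_2)-e_U(S_1,S_3)-e_U(S_2,S_4)+e_R(S_3,S_4).$$

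Each $\varphi$ is a sum with one term per local function. That term depends only on the table and the values in its scope, and is at least $-3$. Adding 3 to it defines the table entry, so all entries are non-negative.

### 5.2 Properties of the Language

**PROPOSITION 5.** *If a connected model has $\varphi>0$ for every test solution, then its $R$-arcs and $U$-arcs are the graphs of two commuting permutations, with exactly one arc of each kind leaving each variable.*

*Proof.* Test (a) with $S=\emptyset$ gives $\chi\ge1$. Suppose the $T$-arcs divide $\mathbf X$ into $\kappa$ connected components. There are at least $n-\kappa$ such arcs and at most $n$ marks, so $\chi\le\kappa$.

Contract these components in the primal graph. The result is connected. Properly two-colouring one of its spanning trees gives a saturated $S$ with $\mathrm{cut}(S)\ge\kappa-1$. Test (a) now yields
$$0<\chi-2(\kappa-1)\le2-\kappa .$$
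Thus $\kappa=\chi=1$. There are at least $n-1$ arcs of kind $T$, so every variable is marked.

Singletons are independent, because scopes have distinct variables. Applied to singletons, the tests (b) show that all in-degrees and out-degrees of kinds $R$ and $U$ equal 1. Let $\rho$ and $\upsilon$ be the resulting permutations. Test (c) on $\{x\},\{\rho x\},\{\upsilon x\},\{\upsilon\rho x\}$ has $\varphi=[\rho\upsilon x=\upsilon\rho x]$, so the permutations commute. □

*Proof of Theorem 3.* A connected model has at least $n+1$ solutions of cost 0, given by the independent sets of size at most one. For fixed $m$, either these fill the list or $n<m$ and exhaustive search takes constant time.

Next we solve $\mathrm{Rank}(\Gamma)$ on a connected model, with an oracle for $\mathrm{Search}(V)$.

1. If $m>2^n$, examine all $|D|^n\le m^{\log|D|}$ assignments and stop.
2. Enumerate the solutions of the free blocks, which takes polynomial time per solution. If $m$ are found, output them and stop.
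3. There are now fewer than $m$ independent sets and fewer than $m$ saturated sets. Ignoring idle bits, each test block has at most $m^4$ solutions. Compute them all with their costs. This gives the $m$ best solutions outside the tile block.
4. If some test solution has $\varphi\le0$, its idle bits give $2^n\ge m$ solutions of cost at most $B$. No tile solution is needed, so output the list from step 3 and stop.
5. Otherwise the model is a labelled torus by Proposition 5. Apply Lemma 1. If a tiling exists, its idle bits give $m$ tile solutions of cost $B$. Merge these with the list from step 3 and output the $m$ best.

Each step takes time polynomial in $|\mathcal M|$ and $m$.

Conversely, given $z$, take the torus of Lemma 1 with its $R$-arcs and $U$-arcs. Mark every variable, add a spanning tree of $T$-arcs, and put a $Y$-arc on every pair. The free blocks then have exactly $(n+1)+2$ solutions, and $\chi=1$.

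Every test solution has $\varphi\ge1$. In (a), the only saturated sets are $\emptyset$ and $\mathbf X$. In (b), the bracketed difference is 0. In (c), each arc count is 0 or 1, and if the three subtracted counts are 1 then so is the fourth.

Thus the $(n+4)$th best solution is a tile solution exactly when $z$ has a witness, and in that case it yields one. □

### 5.3 Consequences for Classification

**COROLLARY 1.** *Assume P ≠ NP. On unweighted models, the following hold for $\mathrm{Rank}$ and for $\mathrm{Best}_m$ with any fixed $m\ge2$.*

1. *For some language, the task is neither polynomial nor NP-hard.*
2. *It is undecidable whether the task is polynomial for a given language.*

*Proof.* 1. Encode a SAT instance as a formula together with a partial assignment over $\{0,1,*\}$, so that fixing a variable preserves length. Ladner's (1975) construction gives a polynomial-time decidable set of unary lengths such that the satisfiable instances of those lengths form a language that is neither in P nor NP-hard. For its natural verifier, search is equivalent to decision, by fixing variables one at a time. Apply Theorem 2 or Theorem 3.

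2. Given a Turing machine $Z$, let $V_Z$ accept the input $(\psi,1^t)$ with witness $y$ when $Z$ halts on the empty input within $t$ steps and $y$ satisfies the formula $\psi$. If $Z$ never halts, $\mathrm{Search}(V_Z)$ is trivial. If it halts, $\mathrm{Search}(V_Z)$ is NP-hard. The languages of Theorems 2 and 3 are computable from $V_Z$, so a test for tractability would decide halting. □

## 6. Constraint Networks of Intermediate Complexity

The preceding constructions rely on the absence of weights, and their domains are large. We now give a small language of relations, for which rescaling or repeating a function changes nothing.

Let $\mathrm{Log}^2\text{-SAT}$ be satisfiability for Boolean circuits of size $s$ with at most $\lceil\log s\rceil^2$ inputs.

**THEOREM 4.** *There is a language $\Gamma_0$ of six relations, of arity at most three over six values, with the following properties when scopes consist of distinct variables.*

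1. *$\mathrm{Rank}(\Gamma_0)$ is solvable in time $m^{O(\log m)}|\mathcal M|^{O(1)}$.*
2. *$\mathrm{Rank}(\Gamma_0)$ is equivalent to $\mathrm{Log}^2\text{-SAT}$.*
3. *Under ETH, it is not solvable in time $m^{o(\log m)}|\mathcal M|^{O(1)}$, and it is not NP-hard.*

### 6.1 The Language: Definition

The domain is $\{0,1,\mathsf f,\mathsf t,\circ,\bullet\}$. Each relation is the union of a logical part and a packing part. In the logical part, $x,y,z$ range over $\{0,1\}$ and $g,h,h'$ over $\{\mathsf f,\mathsf t\}$. In the packing part, all arguments range over $\{\circ,\bullet\}$.

| Relation | Logical part | Packing part |
|---|---|---|
| $\mathit{Line}(x,y,z)$ | $x+y+z\ne2$ | at most one $\bullet$ |
| $\mathit{Pos}(g,x)$ | $g=\mathsf t\Rightarrow x=1$ | $g=\circ$ |
| $\mathit{Neg}(g,x)$ | $g=\mathsf t\Rightarrow x=0$ | $g=\circ$ |
| $\mathit{Imp}(g,h)$ | $g=\mathsf t\Rightarrow h=\mathsf t$ | all $\circ$ |
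| $\mathit{Or}(g,h,h')$ | $g=\mathsf t\Rightarrow(h=\mathsf t\vee h'=\mathsf t)$ | all $\circ$ |
| $\mathit{True}(g)$ | $g=\mathsf t$ | $g=\circ$ |

A variable is a *point* if it occurs in a position named $x$, $y$ or $z$, and a *gate* if it occurs in another position. The scopes of the $\mathit{Line}$ constraints are *lines*.

In a connected model, every solution is either entirely logical or lies entirely in $\{\circ,\bullet\}$. Solutions of the second kind correspond to *packings*, that is, sets of non-gate variables with no two on a line. Packings are closed under taking subsets, so they can be enumerated with polynomial delay.

If a variable is both a point and a gate, there is no logical solution and the task is easy. We assume below that no such variable exists.

### 6.2 Properties of the Language

A set of points is *closed* if no line has exactly two points in it. Intersections of closed sets are closed, so each set $S$ has a closure $\mathrm{cl}(S)$, which can be computed by propagation. The points with value 1 in a logical solution form a closed set.

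**PROPOSITION 6.** *If a model has fewer than $m$ packings, then every closed set is the closure of fewer than $\log m$ points.*

*Proof.* Let $S$ be an inclusion-minimal set generating the given closed set. For $s\in S$ put $C_s=\mathrm{cl}(S\setminus\{s\})$. Minimality gives $s\notin C_s$. Define the *support* of any point $x$ by
$$\sigma(x)=\{s\in S: x\notin C_s\}.$$
Then $\sigma(s)=\{s\}$ for $s\in S$.

Suppose $\{x,y,z\}$ is a line and $\sigma(x)\cap\sigma(y)=\emptyset$. If $s$ lies in neither support, then $x,y\in C_s$, and so $z\in C_s$. If $s$ lies in one of them, then exactly one of $x,y$ is in $C_s$, and so $z\notin C_s$. Hence
$$\sigma(z)=\sigma(x)\cup\sigma(y).\tag{2}$$

For $T\subseteq S$, consider the sets of points whose supports are nonempty, pairwise disjoint, and have union $T$. The set $T$ itself is one. Let $I_T$ be one of minimum size. If two points of $I_T$ lay on a line, (2) would let us replace them by the third point, contradicting minimality. So $I_T$ is a packing.

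The set $T$ can be recovered from $I_T$ as the union of its supports. There are therefore at least $2^{|S|}$ packings. □

*Proof of Theorem 4.* **Part 1.** Enumerate packings, and stop if $m$ are found. Otherwise there are fewer than $m$ points, since every single point is a packing. By Proposition 6 we can generate all closed sets in time $m^{O(\log m)}|\mathcal M|^{O(1)}$.

Once the points are assigned, the constraints on gates are clauses with at most one negative literal. Unit propagation decides their satisfiability, also after some gates have been fixed. Backtracking therefore lists their solutions with polynomial delay. We do this for each distinct closed set until the list is full or the closed sets are exhausted.

**Part 2.** Again we may assume that there are fewer than $m$ packings. To test whether a partial assignment extends to a logical solution, guess fewer than $\log m$ points, compute their closure, check agreement with the partial assignment, and run unit propagation. The guess takes at most $\lceil\log m\rceil^2$ bits. The test is thus a $\mathrm{Log}^2\text{-SAT}$ instance of polynomial size, once the circuit is padded to size at least $m$. Backtracking with this test fills the list using polynomially many queries.

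For the converse, let $K$ be a circuit whose inputs are the entries of a $k\times k$ binary matrix $A$. Take as points the nonzero vectors of $\mathbb F_2^k\times\mathbb F_2^k$, with a line $\{x,y,x+y\}$ for all distinct points $x,y$. Every two points lie on a line, so there are exactly $4^k$ packings.

Let $e_i$ be the $i$th unit vector of $\mathbb F_2^k$. Define $A_{ij}$ as the disjunction of the point variables $(e_i,v)$ with $v_j=1$. Every matrix arises in this way from a closed set. Indeed, if its rows are $v_1,\dots,v_k$, take the nonzero vectors in the span of $(e_1,v_1),\dots,(e_k,v_k)$. This set is closed, and its only vector with first component $e_i$ is $(e_i,v_i)$.

Substitute these disjunctions into $K$. Rewrite the result with binary AND and OR gates and with negations only at the inputs, keeping only the nodes that lead to the output. Introduce a gate variable for each node. Use $\mathit{Pos}$ or $\mathit{Neg}$ for a literal, two $\mathit{Imp}$ constraints for an AND, $\mathit{Or}$ for an OR, and $\mathit{True}$ at the output. A node with two identical inputs needs just one $\mathit{Imp}$.

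The model is connected and has size polynomial in $|K|$ and $2^k$. In a logical solution, a gate can have value $\mathsf t$ only if its node evaluates to true. Conversely, giving every gate the actual value of its node satisfies all the implications. So a logical solution exists exactly when $K$ is satisfiable, and the task with $m=4^k+1$ decides whether it does. For $\mathrm{Log}^2\text{-SAT}$, take $k=\lceil\log s\rceil$ and add unused inputs.

**Part 3.** Apply the last reduction to a 3-CNF formula with $N$ variables, taking $k=\lceil\sqrt N\rceil$. Then $m$ and $|\mathcal M|$ are $2^{O(\sqrt N)}$, so time $m^{o(\log m)}|\mathcal M|^{O(1)}$ would be $2^{o(N)}$. If the task were NP-hard, part 1 would solve 3-SAT in time $2^{O(\log^2N)}$. Both conclusions contradict ETH. □

## 7. Related Work

Most work on the $m$-best task gives upper bounds. Hamacher and Queyranne (1985) refined Lawler's scheme by using second-best solutions as the basic step. Flerova et al. (2016) gave bounds in terms of induced width. Eppstein and Kurz (2017) obtained logarithmic time per solution for monadic second-order problems on graphs of bounded treewidth.

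The closest classification results concern Boolean domains. Creignou and Hébrard (1997) proved a dichotomy for enumerating the solutions of Boolean constraint languages. Fulla, Uppman, and Živný (2019) proved one for the cheapest non-constant Boolean assignment, a task closely related to the second-best task. On larger domains, Schnoor and Schnoor (2007) found efficient enumeration algorithms that go beyond fixing variables.

Strozecki (2023, Open Problem 7.7) asks whether enumeration has a dichotomy over all finite domains. Under ETH, Theorem 4 gives a negative answer when scopes have distinct variables. The usual formulation of that question permits repeated variables, and we do not settle it. For $\Gamma_0$, a constraint $\mathit{Line}(x,x,x)$ would exclude $x$ from all packings and invalidate our upper bound.

Several ingredients of our proofs have earlier sources.

- Bulatov, Dalmau, Grohe, and Marx (2012) hid a hard problem behind a trivial solution, and used unconstrained variables to gain time during enumeration. Our blocks and idle bits adapt these devices.
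- Feder and Vardi (1998) ruled out dichotomies for extensions of constraint satisfaction by simulating Turing machines. The tiles in Section 3 are the classical encoding of a machine.
- Logarithmic generating sets underlie Tarjan's isomorphism test, extended to quasigroups by Miller (1978). Proposition 6 obtains such sets from a bound on the number of packings.
- Problems with $\log^2 n$ bits of nondeterminism were studied by Papadimitriou and Yannakakis (1996), among others.

What we add is the use of cheap, efficiently found solutions to certify the structure of the input.

## 8. Conclusion

Over fixed languages with hard constraints, and on unweighted models, the $m$-best task realizes every NP search problem. This holds for each fixed $m\ge2$ and for unary $m$ in the input. Unless P = NP, the dichotomy for one best solution therefore has no counterpart for these tasks, and no algorithm recognizes their tractable languages. Under ETH, intermediate complexity already occurs in constraint networks over six values with distinct variables in each scope, where weights are irrelevant.

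All our languages use hard constraints. We make no claim about finite-valued languages, or about models that allow both arbitrary weights and repeated variables within a scope.

## Appendix A. Proof of Proposition 2

If $\mathrm{VCSP}(\Gamma)$ is polynomial, so is its special case $\mathrm{Best}_1(\Gamma)$. By Theorem 1, it remains to compute the optimal cost of a $\mathrm{VCSP}(\Gamma)$ instance using $\mathrm{Best}_1(\Gamma)$. Both reductions use the standard method of replacing each variable by many copies. Let $k=|D|$.

**Relations.** Let $r$ be the maximum arity. Replace each variable by $(r-1)k+1$ copies, and impose each constraint on all corresponding tuples of distinct copies. A solution of the original instance lifts to the copies. Conversely, in a solution of the new model, every variable has some value on at least $r$ of its copies. These values satisfy the original instance.

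**Irreflexive pairwise tables.** A scope $(x,x)$ makes the instance infeasible, so assume there is none. Number the functions $1,\dots,c$, counting repetitions, and let $W\ge1$ bound the finite table entries. Choose a prime $p$ with $c<p\le2c$. Let $L=p^d$ be the least power of $p$ for which $\varepsilon=p/\sqrt L$ satisfies
$$3ck^2W\sqrt\varepsilon<1.\tag{3}$$
Then $L$ is polynomial in $c$.

Replace each variable $x$ by copies $(x,a)$ for $a\in\mathbb F_p^d$. If function $j$ has scope $(x,x')$, apply its table to $((x,a),(x',a'))$ whenever $\langle a,a'\rangle=j$. The new model is simple. Each function has $(L-1)L/p$ copies. If $C^*$ and $C'$ are the old and new optimal costs, lifting an optimum therefore gives $pC'/L^2\le C^*$.

For $A,A'\subseteq\mathbb F_p^d$, let $e_j(A,A')$ count the pairs with inner product $j$. For $t\ne0$, the matrix with entries $\exp(2\pi i\,t\langle a,a'\rangle/p)$ has orthogonal rows and operator norm $\sqrt L$. Expanding the indicator of $\langle a,a'\rangle=j$ in characters gives
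$$\left|\frac{p\,e_j(A,A')}{L^2}-\frac{|A|\,|A'|}{L^2}\right|\le\varepsilon.\tag{4}$$

Suppose $C'$ is finite, and take an optimal solution of the new model. Call a value *heavy* for $x$ if more than a $\sqrt\varepsilon$ fraction of the copies of $x$ take it. By (3), every variable has a heavy value. By (4), any heavy values for the two ends of a function occur together on a copy of that function, and so have finite cost.

Assign each original variable, independently, the value of a random copy, replacing it by a heavy value if it is not heavy. The result is always a solution. Consider one function. By (4), the draws needing no replacement contribute at most $p/L^2$ times the cost of its copies, plus $k^2W\varepsilon$, to its expected cost. The other draws contribute at most $2kW\sqrt\varepsilon$. Summing over functions and using (3), we obtain
$$C^*<pC'/L^2+1 .$$
Hence the two instances are feasible together, and in that case $C^*=\lceil pC'/L^2\rceil$. □
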